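\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{No-Collapse Principle: global convergence of EM for Gaussian mixtures on the line, and its failure in higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a No-Collapse Principle for the population EM algorithm on univariate Gaussian mixtures with known common variance and unknown weights and means. For every true mixture with $n$ components, EM converges to that mixture from every initialization with at least $n$ distinct means. No separation and no extra components are needed. The reason is that every wrong critical point comes from a model with fewer than $n$ components, and that these points repel the iteration. The same argument determines the exact basin of attraction for an arbitrary two-component mixture in any dimension, and shows that a single run of sample EM is consistent. We further prove that the likelihood has no spurious local optimum whenever the true means are collinear. In every dimension $d\ge2$, however, we construct an open set of arbitrarily well separated mixtures whose likelihood has arbitrarily bad local optima for \emph{every} number $k\ge n$ of fitted components. Hence learning the weights removes all spurious local optima in dimension one, while in higher dimensions no amount of over-parameterization is enough to do so.
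\end{abstract}

\section{Introduction}

The EM algorithm \cite{DLR} is the standard way to fit a Gaussian mixture, and it is a long-standing problem to say when it finds the mixture that generated the data. The problem is already difficult with infinitely many samples and known covariances. In that setting, Srebro \cite{Srebro} asked whether every local maximum of the likelihood is global. Jin et al.\ \cite{Jin} gave a counterexample with three components on the real line, and showed that randomly initialized EM can fail with probability exponentially close to one in the number of components.

In those examples the mixing weights are held fixed. Two observations suggest that a more flexible model behaves better. First, for two components with opposite means, updating the weights removes the bad fixed points that appear when the weights are frozen at their true values. Experiments show a benefit for more components as well \cite{XHM18}. Second, fitting more components than the truth has improves recovery, both empirically \cite{Buhai} and, under separation assumptions, provably \cite{DS,ZXFD}.

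We therefore study the following problem: \emph{if the weights are learned and enough components are fitted, do the spurious local optima disappear, and does EM converge globally?} The answer depends on the dimension. On the line it is as strong as it could be.
\begin{center}
\emph{\textbf{No-Collapse Principle}: on the line, EM cannot converge to a wrong mixture\\ by merging components or by letting weights vanish.}
\end{center}

To prove it, we first count sign changes to describe all critical points. A wrong critical point has fewer distinct components than the truth, so a large enough model must represent it with a duplicated component or a component of weight zero. We then show that near such a point EM pulls duplicates apart and increases the weights of stray components. A product of the weights and of the gaps between the means combines the two effects.

In higher dimensions, a component can be surrounded by others in such a way that splitting it is harmful in every direction. Any number of surplus components can then be stored at that location.

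With $n$ true and $k\ge n$ fitted components, our results are as follows.
\begin{itemize}
\item[(i)] For $d=1$, EM converges to the truth if and only if it starts with at least $n$ distinct means (Theorem~\ref{thm:line}).
\item[(ii)] For $n=k=2$ and any $d$, EM converges to the truth if and only if the initial and the true differences of means are not orthogonal (Theorem~\ref{thm:two}).
\item[(iii)] If the true means are collinear, every local optimum is global (Theorem~\ref{thm:benign}).
\item[(iv)] For each $d\ge2$, there are mixtures with bad local optima that attract EM for all $k\ge n$ (Theorem~\ref{thm:bad}).
\end{itemize}

\section{Related works}

The classical theory of EM gives convergence to stationary points \cite{Wu}, and local analyses give convergence to the truth from a good initialization \cite{BWY}. Global convergence is known for two components with equal fixed weights \cite{XHM16,DTZ}. It is also known for unequal weights when the means are constrained to be opposite \cite{XHM18,WB}. Among these, Xu, Hsu and Maleki \cite{XHM18} are closest to us, since they identified the benefit of learning the weights. Theorem~\ref{thm:two} removes the symmetry constraint, and Theorem~\ref{thm:line} allows any number of components.

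For over-parameterized models, gradient EM converges globally when the truth is a single Gaussian \cite{XFD}. It does so with high probability for well separated, nondegenerate mixtures fitted with $\Omega(n\log n)$ components \cite{ZXFD}. For a related flow on measures, Yan, Wang and Rigollet \cite{YWR} show that the limit is optimal if it exists. Chen et al.\ \cite{CSXZ} describe the local optima under separation with equal fixed weights. To our knowledge, no earlier result gives global convergence of EM for all mixtures of three or more components, even on the line. We also know of no example of bad local optima that survive both learned weights and arbitrary over-parameterization. Several of the cited works give convergence rates, which we do not.

Our proofs use three existing techniques. The first is the rule of signs for totally positive kernels \cite{Karlin}. Lindsay \cite{Lindsay} and Lindsay and Roeder \cite{LR92,LR93} applied it to the gradient function of a mixture, to prove uniqueness and to diagnose under-fitting. Proposition~\ref{prop:shape} is a variant of their arguments, and our contribution lies in its consequences for EM and for the landscape.

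The second is splitting. Critical points obtained by duplicating a unit, and their second-order behavior, were studied for neural networks by Fukumizu and Amari \cite{FA} and for mixtures by Fukumizu, Akaho and Amari \cite{FAA}. Lemma~\ref{lem:split} is a form of their computation. We treat splitting together with null units, and test the Hessian along directions that cancel its Gauss--Newton part, as Zhang et al.\ \cite{Zhang} do for deep networks. Zimmermann et al.\ \cite{Zimmermann} recently used splitting to obtain spurious minima of ReLU networks at every width.

The third is the use of product functions to prove that a boundary repels, which comes from population dynamics \cite{Hofbauer,Hutson}.

\section{Preliminary}

\subsection{Gaussian mixtures}
Let $\varphi$ be the standard Gaussian density on $\R^d$. A \emph{mixing measure} is a probability measure $G$ with finitely many atoms, and its density is $p_G(x)=\int\varphi(x-a)\,dG(a)$. The true mixing measure is
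\[
G^*=\sum_{i=1}^n\pi_i^*\delta_{\mu_i^*},
\]
with positive weights and distinct means. We write $p^*=p_{G^*}$.

A model with $k$ components has a parameter $\theta=(\pi,\mu)\in\Theta_k:=\Delta_k\times(\R^d)^k$, where $\Delta_k$ is the closed probability simplex in $\R^k$. Its mixing measure is $G_\theta=\sum_j\pi_j\delta_{\mu_j}$, and its density is $p_\theta=p_{G_\theta}$.

\subsection{Loss function and EM}
Maximizing the population likelihood means minimizing
\[
L(G):=\KL(p^*\,\|\,p_G),\qquad L(\theta):=L(G_\theta).
\]
Distinct translates of $\varphi$ are linearly independent, so $L(G)=0$ only for $G=G^*$. Define
\begin{equation}\label{eq:DT}
D_G(a):=\int\frac{p^*(x)}{p_G(x)}\,\varphi(x-a)\,dx,\qquad T_G(a):=a+\frac{\nabla D_G(a)}{D_G(a)}.
\end{equation}
Here $T_G(a)$ is the mean of the density proportional to $p^*(x)\varphi(x-a)/p_G(x)$, and the Jacobian of $T_G$ is the covariance of that density. In particular,
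\begin{equation}\label{eq:mono}
T_G'>0\quad\text{when }d=1.
\end{equation}
With $G=G_\theta$ we have
\begin{equation}\label{eq:grad}
\partial_{\pi_j}L=-D_G(\mu_j),\qquad \nabla_{\mu_j}L=-\pi_j\nabla D_G(\mu_j),\qquad \sum_j\pi_jD_G(\mu_j)=1.
\end{equation}

Let $X\sim p^*$ and $w_j(x):=\pi_j\varphi(x-\mu_j)/p_\theta(x)$. One step of population EM is
\begin{equation}\label{eq:EM}
\pi_j^+=\E[w_j(X)]=\pi_jD_G(\mu_j),\qquad
\mu_j^+=\frac{\E[w_j(X)X]}{\E[w_j(X)]}=T_G(\mu_j).
\end{equation}

\begin{definition}[Critical measure]
A mixing measure $G$ is \emph{critical} if $D_G=1$ and $\nabla D_G=0$ at each of its atoms. It is \emph{spurious} if it is critical and $G\ne G^*$.
\end{definition}

For $\theta$ with positive weights, three conditions are equivalent: $\theta$ is a critical point of $L$ on $\Theta_k$, $\theta$ is a fixed point of EM, and $G_\theta$ is critical.

\subsection{Hessian}
Let $\theta$ be such a critical point and $G=G_\theta$. Consider a direction $(\alpha,v)$, where $\alpha_j\in\R$, $\sum_j\alpha_j=0$ and $v_j\in\R^d$. Since $\nabla D_G(\mu_j)=0$, the second derivative of $L$ in this direction is
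\begin{equation}\label{eq:hess}
Q_\theta(\alpha,v)=\E\Big[\Big(\frac{\dot p(X)}{p_\theta(X)}\Big)^2\Big]-\sum_j\pi_j\,v_j^\top\nabla^2D_G(\mu_j)\,v_j,
\end{equation}
where $\dot p(x)=\sum_j\big(\alpha_j+\pi_jv_j\cdot(x-\mu_j)\big)\varphi(x-\mu_j)$.

\subsection{Assumptions and notation}
All components have identity covariance. Any known common covariance reduces to this case by a linear change of variables. EM always starts with positive weights, and they then stay positive. Its iterates are $\theta(t)$, and $G_t:=G_{\theta(t)}$.

Convergence of measures is weak convergence, and $\varrho$ is the L\'evy--Prokhorov metric. The letter $Z$ denotes a standard Gaussian vector. The positive constants $c,C$ may change from line to line.

For $\theta$ in a compact set, $\varphi(x-\mu_j)/p_\theta(x)\le Ce^{C|x|}$. This justifies all differentiations under the integral, including one-sided ones at zero weights and those with respect to the true parameters.

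\section{No-Collapse Principle}

We first describe how a small model sits inside a large one. We then show that on the line all wrong critical points arise in this way, and that EM avoids them. The lemmas and propositions are proved in Appendix~\ref{app}.

\subsection{Split components and null components}

\begin{definition}[Splitting and null components]
Let $G$ have atoms $a_1,\dots,a_r$, and let $\bar\theta=(\bar\pi,a)\in\Theta_r$ be its parameter. A \emph{splitting} of $G$ is a parameter $\theta\in\Theta_k$ with positive weights and $G_\theta=G$. We write $I_s=\{j:\mu_j=a_s\}$. A component of weight zero is called \emph{null}.
\end{definition}

Criticality depends only on the mixing measure, so it is inherited by every splitting. The Hessian changes by an explicit term.

\begin{lemma}\label{lem:split}
Let $\theta$ be a splitting of a critical measure $G$. Put $\bar\alpha_s=\sum_{j\in I_s}\alpha_j$ and $\bar v_s=\sum_{j\in I_s}\pi_jv_j/\bar\pi_s$. Then
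\[
Q_\theta(\alpha,v)=Q_{\bar\theta}(\bar\alpha,\bar v)-\sum_{s=1}^r\sum_{j\in I_s}\pi_j(v_j-\bar v_s)^\top\nabla^2D_G(a_s)(v_j-\bar v_s).
\]
\end{lemma}

Thus $\nabla^2D_G$ decides whether duplicates gain by separating. By \eqref{eq:grad}, the sign of $D_G-1$ decides whether a null component gains by acquiring weight.

\subsection{Critical measures on the line}

\begin{prop}\label{prop:shape}
Let $d=1$ and let $G$ be a spurious measure with $r$ atoms. Then:
\begin{itemize}
\item[(i)] $r<n$, and all atoms of $G$ lie strictly between the extreme atoms of $G^*$;
\item[(ii)] $D_G(a)>1$ whenever $a$ is not an atom of $G$;
\item[(iii)] at every atom $a$ of $G$, $D_G''(a)>0$ and $T_G'(a)=1+D_G''(a)>1$.
\end{itemize}
\end{prop}

\subsection{Global convergence of EM}

\begin{theorem}[Global convergence on the line]\label{thm:line}
Let $d=1$, let $G^*$ be any mixing measure with $n$ atoms, and run EM with any number $k$ of components. Then $G_t\to G^*$ if and only if the initial means take at least $n$ distinct values. In that case $L(G_t)\to0$. If also $k=n$, the weights and means converge to the true ones, up to a fixed permutation.
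\end{theorem}

The proof uses two lemmas that hold in every dimension, followed by the precise form of the principle.

\begin{lemma}[Continuity]\label{lem:cont}
Suppose that mixing measures $G_t$ converge to a mixing measure $G$, and that true measures $G_t^*$ supported in a fixed ball converge to $G^*$. Let $D_t,T_t$ be the functions \eqref{eq:DT} for the pair $(G_t^*,G_t)$. Then $D_t\to D_G$ and $T_t\to T_G$ locally uniformly, together with all derivatives. Moreover, $\KL(p_{G_t^*}\|p_{G_t})\to L(G)$.
\end{lemma}

\begin{lemma}[Basic properties of EM]\label{lem:EM}
The update \eqref{eq:EM} has the following properties.
\begin{itemize}
\item[(i)] $L(\theta)-L(\theta^+)\ge\KL(\pi^+\|\pi)+\frac12\sum_j\pi_j^+|\mu_j^+-\mu_j|^2$.
\item[(ii)] For every unit vector $u$, \ $\pi_j^+\le\exp\big(-\frac12(u\cdot\mu_j^+-\max_iu\cdot\mu_i^*)_+^2\big)$.
\item[(iii)] The sequence $(G_t)$ is tight, $\varrho(G_{t+1},G_t)\to0$, and every limit point is a critical measure.
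\item[(iv)] If $G^*$ is a limit point, then $G_t\to G^*$ and $L(G_t)\to0$.
\end{itemize}
\end{lemma}

The next proposition allows a varying truth and a dilation. These are needed only for Theorem~\ref{thm:two}.

\begin{prop}[No-Collapse Principle]\label{prop:nocollapse}
Let $d=1$ and $k\ge n$. Let $G_t^*$ have the same weights as $G^*$, with atoms converging to those of $G^*$. Let $\theta(t)\in\Theta_k$, $t\ge1$, have positive weights and distinct means. Write $G_t=G_{\theta(t)}$, and let $D_t,T_t$ correspond to the pair $(G_t^*,G_t)$. Assume that:
\begin{itemize}
\item[(a)] $\pi_j(t+1)=\pi_j(t)D_t(\mu_j(t))$ and $\mu_j(t+1)=\lambda_tT_t(\mu_j(t))$, where $\lambda_t>0$ and $\lambda_t\to1$;
\item[(b)] $\pi_j(t)\le\exp\big(-\frac12\operatorname{dist}(\mu_j(t),\operatorname{conv}\operatorname{supp}G_t^*)^2\big)$;
\item[(c)] $(G_t)$ is tight and $\varrho(G_{t+1},G_t)\to0$.
\end{itemize}
Then some limit point of $(G_t)$ is not a spurious measure for $G^*$.
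\end{prop}

Its proof supposes that all limit points are spurious, and first rules out light components that escape to infinity. It then shows that, for a large constant $A$, the bounded quantity
\[
\prod_j\pi_j^A\;\prod_{i<j}|\mu_i-\mu_j|
\]
would have to grow geometrically.

\begin{proof}[Proof of Theorem~\ref{thm:line}]
By \eqref{eq:EM}, equal means stay equal, and merging them does not change the sequence $(G_t)$. If there are fewer than $n$ distinct initial means, every limit point has fewer than $n$ atoms. This proves necessity.

For sufficiency we may assume that the $k\ge n$ means are distinct. By \eqref{eq:mono}, they remain distinct and keep their order. Lemma~\ref{lem:EM}(ii) and (iii) give the hypotheses of Proposition~\ref{prop:nocollapse} with $G_t^*=G^*$ and $\lambda_t=1$. So some limit point is critical but not spurious, which means that it is $G^*$. Now apply Lemma~\ref{lem:EM}(iv).

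If $k=n$, take disjoint small intervals around the true means. Their $G_t$-masses tend to the true weights, so each eventually contains exactly one fitted mean. The order is preserved, so the parameters converge.
\end{proof}

\subsection{What the principle explains}
Theorem~\ref{thm:line} applies to the univariate mixtures for which Jin et al.\ \cite{Jin} show that EM with fixed weights fails. That failure disappears once the weights are updated. On the line, a run of population EM that has enough distinct means and appears to be stuck is on a plateau, and it eventually leaves. The theorem does not bound how long this takes.

The theorem also gives more than saddle-avoidance arguments usually do. Its exceptional set is explicit: only initializations with too few distinct means fail.

\section{Extensions of the convergence theorem}

\subsection{Two components in any dimension}
The following lemma connects higher dimensions with the line. For equal fixed weights it appears in \cite{CSXZ}.

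\begin{lemma}\label{lem:span}
Every critical measure is supported in the affine hull of the true means.
\end{lemma}

Suppose that $G^*$ and $G$ are supported on a common line. Then $p^*/p_G$ depends only on the coordinate along the line. Hence $D_G(a)$ equals the one-dimensional function \eqref{eq:DT} evaluated at the projection of $a$. So Proposition~\ref{prop:shape} describes all spurious measures whenever the true means are collinear.

\begin{theorem}\label{thm:two}
Let $n=k=2$, with arbitrary dimension, true weights and true means. Then $G_t\to G^*$ if and only if
\[
(\mu_2(0)-\mu_1(0))\cdot(\mu_2^*-\mu_1^*)\ne0.
\]
\end{theorem}

\begin{proof}
Translate so that $\E X=0$. Then $\mu_i^*=\tau_ie$ for a unit vector $e$, with $\tau_1<0<\tau_2$ and $\pi_1^*\tau_1+\pi_2^*\tau_2=0$. Put $b=\mu_2-\mu_1$. The function $w_2$ is a logistic function of $b\cdot x$, and $\nabla w_2=w_1w_2b$. Since $\pi_1^+\mu_1^++\pi_2^+\mu_2^+=0$, Gaussian integration by parts gives
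\[
\pi_1^+\pi_2^+\,b^+=\E[w_2(X)X]=\E[w_1(X)w_2(X)]\,b+\kappa e,
\]
where
\[
\kappa=\pi_2^*\tau_2\,\E[w_2(\tau_2e+Z)-w_2(\tau_1e+Z)].
\]
The number $\kappa$ has the sign of $b\cdot e$. If $b(0)\cdot e=0$, then $b(t)\cdot e=0$ for all $t$. The projection of $G_t$ on $e$ is then a single atom, so $G_t\not\to G^*$.

Otherwise, relabel so that $b(0)\cdot e>0$. Each $b(t+1)$ is a positive combination of $b(t)$ and $e$. So $u_t=b(t)/|b(t)|$ moves monotonically along the arc from $u_0$ to $e$, and converges to some $u$ with $u\cdot e>0$.

Suppose that $G_t\not\to G^*$. By Lemma~\ref{lem:EM}, all limit points are spurious. By Lemma~\ref{lem:span} and Proposition~\ref{prop:shape}, each has a single atom, and criticality places that atom at $\E X=0$. Thus $G_t\to\delta_0$.

For $t\ge1$ the measure $G_t$ has mean zero, so $\mu_j(t)=m_j(t)u_t$ with $m_1(t)<0<m_2(t)$. The functions $w_j$ at time $t$ depend only on $u_t\cdot x$. The variable $u_t\cdot X$ is a univariate mixture with weights $\pi_i^*$ and means $\tau_i\,u_t\cdot e$. Call its mixing measure $G_t^*$.

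The univariate parameters $(\pi(t),m(t))$ satisfy hypothesis (a) of Proposition~\ref{prop:nocollapse} with $\lambda_t=1/(u_t\cdot u_{t+1})\to1$. They satisfy (b) by Lemma~\ref{lem:EM}(ii) applied to $\pm u_t$. Their mixing measures converge to $\delta_0$, which gives (c). But $\delta_0$ is spurious for $\lim_tG_t^*$, which has two distinct atoms and mean zero. This contradicts Proposition~\ref{prop:nocollapse}.
\end{proof}

\subsection{EM on samples}
Sample EM replaces the expectations in \eqref{eq:EM} by averages over $N$ independent draws from $p^*$. Denote its iterates by $\theta^N(t)$. The next result, proved in Appendix~\ref{app}, says that consistency requires neither restarts nor a pilot estimator.

\begin{corollary}\label{cor:sample}
Fix an initialization that satisfies the condition of Theorem~\ref{thm:line} or of Theorem~\ref{thm:two}. Almost surely, $G_{\theta^N(t_N)}\to G^*$ as $N\to\infty$, for every sequence $t_N\to\infty$.
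\end{corollary}

\section{Analysis of local minima by splitting}

\subsection{Collinear means}

\begin{theorem}\label{thm:benign}
Let the true means lie on a line in $\R^d$, and let $k\ge n$. Every local minimizer of $L$ on $\Theta_k$ satisfies $G_\theta=G^*$. At every other critical point with positive weights, the Hessian has a negative eigenvalue.
\end{theorem}

\begin{proof}
Let $e$ be the direction of the line. Suppose first that $\theta$ has positive weights and that $G=G_\theta$ is spurious. By Lemma~\ref{lem:span} and Proposition~\ref{prop:shape}, $G$ has fewer than $k$ atoms, so we may assume that $\mu_1=\mu_2=a$. Take $\alpha=0$, $v_1=\pi_2e$, $v_2=-\pi_1e$, and all other $v_j=0$. Lemma~\ref{lem:split} gives
\[
Q_\theta(\alpha,v)=-\pi_1\pi_2(\pi_1+\pi_2)\,\partial_e^2D_G(a)<0.
\]

It remains to consider a local minimizer $\theta$ with a null component $j$. By \eqref{eq:grad}, the first-order conditions say that $G=G_\theta$ is critical and that $D_G(\mu_j)\le1$. A small change of $\mu_j$ leaves $G$ unchanged and gives another local minimizer. So $D_G\le1$ on an open set. If $G$ were spurious, Proposition~\ref{prop:shape}(ii) would give $D_G>1$ outside finitely many hyperplanes. Hence $G=G^*$.
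\end{proof}

In particular, a mixture of two Gaussians has no spurious local optimum, in any dimension and for any $k\ge2$.

\subsection{Local minima that survive all over-parameterization}

\begin{theorem}\label{thm:bad}
Let $d\ge2$, $n=d^2+d+1$ and $K>0$. There is a nonempty open set of $n$-component mixtures in $\R^d$, containing one with equal weights, whose members have the following properties.
\begin{itemize}
\item[(i)] The true means are at distance more than $K$ from one another.
\item[(ii)] For every $k\ge n$, $L$ has a local minimizer in $\Theta_k$ with positive weights and loss greater than $K$.
\item[(iii)] For every $k\ge n$, EM converges to such minimizers from a nonempty open set of initializations.
\end{itemize}
Moreover, in every dimension $d\ge2$, (i) and (ii) hold for an equally weighted mixture of seven components.
\end{theorem}

The true mixture does not depend on $k$. The following lemma reduces the theorem to a statement about one small model.

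\begin{lemma}\label{lem:trap}
Let $G$ be a critical measure with $r$ atoms. Suppose that $Q_{\bar\theta}$ is positive definite and that $\nabla^2D_G(a)$ is negative definite at some atom $a$. For $k\ge r$, let $\mathcal M\subset\Theta_k$ consist of the splittings in which the first $k-r+1$ components sit at $a$ and the others sit at the remaining atoms, in a fixed order. Every point of $\mathcal M$ is a local minimizer of $L$, and has a neighborhood from which EM converges to a point of $\mathcal M$.
\end{lemma}

By Proposition~\ref{prop:shape}(iii), no spurious measure on the line has such an atom. In higher dimensions we obtain one as follows.

\begin{example}[A surrounded component]\label{ex}
Let $u_1,\dots,u_{d+1}$ be the unit vertices of a regular simplex, so that $\sum_lu_l=0$ and $u_l\cdot u_m=-1/d$ for $l\ne m$. The map $x\mapsto(x\cdot u_l)_l$ is an isomorphism from $\R^d$ onto the vectors with zero sum. For $l\ne m$ we may therefore define $y_{lm}\in\R^d$ by
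\[
y_{lm}\cdot u_l=1,\qquad y_{lm}\cdot u_m=\frac12,\qquad y_{lm}\cdot u_i=-\frac{3}{2(d-1)}\quad(i\ne l,m).
\]
Let $G^*$ be uniform on the $d^2+d+1$ points $0$ and $Ry_{lm}$, where $R$ is large.
\end{example}

We fit one component at the origin, and one at the barycenter $Ru_l$ of each group $\{Ry_{lm}\}_{m\ne l}$. The outer components take the tails of the central Gaussian away from the central component. The outer true means contribute exponentially less in return. The data assigned to the central component therefore have covariance below the identity, and splitting it increases the loss. The next proposition makes this precise.

\begin{prop}\label{prop:example}
For large $R$, the mixture of Example~\ref{ex} has a critical measure $G$ with $d+2$ atoms, one of them at $0$, with the following properties: $Q_{\bar\theta}$ is positive definite, $\nabla^2D_G(0)$ is negative definite, and $L(G)\ge cR^2$. The constant $c>0$ depends only on $d$.
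\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:bad}]
Take $R$ large in Proposition~\ref{prop:example}. By the implicit function theorem, the nondegenerate minimizer $\bar\theta$ persists under small changes of the true parameters. By Lemma~\ref{lem:cont}, so do the negative definiteness of $\nabla^2D_G$ at the central atom and the inequality $L(G)>K$. This defines an open set that does not depend on $k$. Lemma~\ref{lem:trap} gives (ii) and (iii) on it.

For the last claim, place the planar example, which has seven components, in a coordinate plane of $\R^d$. Taking a marginal cannot increase the Kullback--Leibler divergence. So the loss of any model is at least the planar loss of its projection, with equality when its means lie in the plane. A planar local minimizer is therefore a local minimizer in $\R^d$.
\end{proof}

\section{Conclusion and discussion}

We have determined in which dimensions learned weights and extra components remove the spurious optima of the Gaussian mixture likelihood. On the line, learned weights suffice, and EM converges from every initialization with enough distinct means. In each higher dimension, bad optima can persist for all model sizes, even for well separated mixtures with equal weights. Both conclusions come from the curvature of $D_G$ at the atoms of a smaller critical model.

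The convergence results are qualitative. We bound neither the number of iterations nor the sample size in Corollary~\ref{cor:sample}, and we expect both to be very large for well separated mixtures with a poor initialization. We also assume a known common covariance and data that come from a finite Gaussian mixture.

Two questions remain. One is the smallest number of true components that admits a spurious local minimum with $k\ge n$, which Theorems~\ref{thm:benign} and~\ref{thm:bad} place between three and seven. The other is whether EM converges from almost every initialization for collinear true means in $\R^d$ when $k>2$. Theorem~\ref{thm:benign} settles the landscape in that case, but our dynamical argument uses the ordering of the fitted means.

\appendix
\section{Theoretical details}\label{app}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:split}}]
The function $\dot p$ in \eqref{eq:hess} is the same for $(\theta,\alpha,v)$ and for $(\bar\theta,\bar\alpha,\bar v)$. For the second term of \eqref{eq:hess}, let $H=\nabla^2D_G(a_s)$ and use
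\[
\sum_{j\in I_s}\pi_jv_j^\top Hv_j=\bar\pi_s\bar v_s^\top H\bar v_s+\sum_{j\in I_s}\pi_j(v_j-\bar v_s)^\top H(v_j-\bar v_s).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:shape}}]
Zeros are real and are counted with multiplicity. We use the classical rule of signs in the following form.

\smallskip
\emph{Let $\nu$ be a signed measure on $\R$ with all exponential moments finite. Let $P(x)=\prod_{i=1}^m(x-x_i)$, with real $x_i$, be such that $P\nu$ is nonzero and of one sign. Then $F(s)=\int e^{sx}\,d\nu(x)$ has at most $m$ zeros.}

\smallskip
Indeed, $\prod_i(\partial_s-x_i)F=\int P(x)e^{sx}\,d\nu(x)$ has no zero. By Rolle's theorem, each operator $\partial_s-x_i=e^{x_is}\partial_se^{-x_is}$ lowers the number of zeros by at most one.

List the nonzero masses of $G^*-G$ from left to right, and let $S$ be the number of sign changes in this list. The list has at most $r+n$ entries, and at most $r$ of them are negative. Hence
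\begin{equation}\label{eq:S}
S\le\min(2r,\;r+n-1).
\end{equation}
We have
\[
p^*(s)-p_G(s)=\varphi(s)\int e^{sx}e^{-x^2/2}\,d(G^*-G)(x).
\]
Apply the rule with one root $x_i$ in each gap where the sign changes. It shows that $p^*-p_G$ has at most $S$ zeros.

Let $P$ be the monic polynomial with exactly these zeros. Then $P\cdot(p^*-p_G)$ has one sign. Since
\[
D_G(s)-1=\varphi(s)\int e^{sx}\,e^{-x^2/2}\,\frac{p^*(x)-p_G(x)}{p_G(x)}\,dx,
\]
a second application shows that $D_G-1$ has at most $S$ zeros.

Each of the $r$ atoms of $G$ is a zero of $D_G-1$ of multiplicity at least two. Together with \eqref{eq:S}, this forces $S=2r$ and $r\le n-1$. A list with at most $r$ negative entries and $2r$ sign changes has exactly $r$ negative entries, and it begins and ends with a positive one. Negative entries occur only at atoms of $G$, and positive ones only at atoms of $G^*$. This proves (i).

It also follows that the atoms are zeros of multiplicity exactly two, and that there are no other zeros. So $D_G-1$ has one sign. That sign is positive, because
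\[
\int(D_G-1)\,dG^*=\int\frac{(p^*-p_G)^2}{p_G}\,dx>0.
\]
This proves (ii) and shows that $D_G''>0$ at the atoms. Finally, $T_G'=1+(\log D_G)''$, which equals $1+D_G''$ at an atom.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cont}}]
By tightness, some ball of radius $B$ about the origin has $G_t$-mass at least $1/2$ for all $t$. Thus
\[
c\,e^{-(|x|+B)^2/2}\le p_{G_t}(x)\le\varphi(0).
\]
Consequently $p_{G_t^*}/p_{G_t}\le Ce^{C|x|}$ and $|\log(p_{G_t^*}/p_{G_t})|\le C(1+|x|^2)$. We also have $p_{G_t^*}\le Ce^{C|x|}\varphi$. Both densities converge pointwise. Dominated convergence gives the claims for $D_t$, for its derivatives and for the loss. The claim for $T_t$ follows because $D_G>0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:EM}}]
(i) By Jensen's inequality,
\[
L(\theta)-L(\theta^+)=\E\log\sum_jw_j(X)\frac{\pi_j^+\varphi(X-\mu_j^+)}{\pi_j\varphi(X-\mu_j)}
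\ge\sum_j\E\Big[w_j(X)\log\frac{\pi_j^+\varphi(X-\mu_j^+)}{\pi_j\varphi(X-\mu_j)}\Big].
\]
By \eqref{eq:EM}, the right-hand side equals the stated bound.

(ii) Let $h=\max_iu\cdot\mu_i^*$. For $s\ge0$, Jensen's inequality gives
\[
\pi_j^+e^{su\cdot\mu_j^+}\le\E[w_j(X)e^{su\cdot X}]\le e^{sh+s^2/2}.
\]
Take $s=(u\cdot\mu_j^+-h)_+$.

(iii) Jensen's inequality also gives $\sum_j\pi_j^+|\mu_j^+|^2\le\E|X|^2$, so $(G_t)$ is tight. By the same bound, every subsequence has a further subsequence along which the weights converge, and along which $\mu_j(t)$ converges for each $j$ with positive limit weight. These components define the limit $G$ of $G_t$.

The decrements of $L$ tend to zero. By (i) and Pinsker's inequality, $\pi(t+1)-\pi(t)\to0$, and $\mu_j(t+1)-\mu_j(t)\to0$ along the subsequence for these $j$. So $G_{t+1}\to G$ along it too, which proves that $\varrho(G_{t+1},G_t)\to0$. Passing to the limit in \eqref{eq:EM} with Lemma~\ref{lem:cont} gives $D_G(a)=1$ and $T_G(a)=a$ at each atom $a$ of $G$.

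(iv) The sequence $L(G_t)$ is nonincreasing. By Lemma~\ref{lem:cont}, its limit is the loss of every limit point. If this limit is zero, every limit point is $G^*$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:nocollapse}}]
The set $\Omega$ of limit points of $(G_t)$ is nonempty and compact. Suppose that all its elements are spurious. Choose $\hat G_t\in\Omega$ nearest to $G_t$. By (c),
\[
\varrho(G_t,\hat G_t)\to0\qquad\text{and}\qquad\varrho(\hat G_{t+1},\hat G_t)\to0.
\]
Applying Lemma~\ref{lem:cont} along subsequences, we get
\begin{equation}\label{eq:close}
D_t-D_{\hat G_t}\to0\quad\text{and}\quad T_t-T_{\hat G_t}\to0\qquad\text{locally uniformly.}
\end{equation}

\smallskip
\emph{Step 1: a mean that passes the largest limiting atom cannot return.}
Let $h$ and $h_t$ be the largest atoms of $G^*$ and $G_t^*$, and let $\omega$ be their common weight. For $G\in\Omega$, let $b(G)$ be its largest atom. By Proposition~\ref{prop:shape}(i), $b(G)<h$.

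The function $b$ is continuous on $\Omega$. To see this, let $G^{(m)}\to G$ in $\Omega$. Weak convergence gives $\liminf b(G^{(m)})\ge b(G)$. On the other hand, every limit point of the bounded sequence $b(G^{(m)})$ is a zero of $D_G-1$, and so is an atom of $G$ by Proposition~\ref{prop:shape}(ii).

By compactness and Proposition~\ref{prop:shape}(iii), there is $\varepsilon>0$ such that, for all $G\in\Omega$,
\[
b(G)+2\varepsilon\le h\qquad\text{and}\qquad T_G'\ge1+\varepsilon\ \text{ on }[b(G),b(G)+\varepsilon].
\]
Put $\beta_t=b(\hat G_t)+\varepsilon$. Then $\beta_{t+1}-\beta_t\to0$. Since $T_{\hat G_t}$ fixes $b(\hat G_t)$, we have $T_{\hat G_t}(\beta_t)\ge\beta_t+\varepsilon^2$. By \eqref{eq:close}, for all large $t$,
\[
\lambda_tT_t(\beta_t)\ge\beta_{t+1}\qquad\text{and}\qquad h_t-\beta_t\ge\varepsilon/2.
\]
Let $J_t=\{j:\mu_j(t)\ge\beta_t\}$. As $T_t$ is increasing, $J_t\subset J_{t+1}$ for all large $t$.

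\smallskip
\emph{Step 2: the means are bounded.}
Suppose that $J_t$ is nonempty for all large $t$. Let $M_t>0$ be the largest weight of a component in $J_t$, and let $a_t$ be the mean of such a component. We claim that $D_t(a_t)\ge1+c$ for all large $t$.

Let $B\ge2$ be a constant, and consider first the case $a_t\ge h_t+B$. Take $x\in[a_t-2,a_t-1]$ and put $s=x-h_t\ge B-2$. The components outside $J_t$ contribute at most
\[
\varphi(x-\beta_t)\le e^{-\varepsilon s/2}\varphi(s)
\]
to $p_{G_t}(x)$. Hypothesis (b) gives $M_t\le e^{-(s+1)^2/2}$, so the components in $J_t$ contribute at most
\[
kM_t\varphi(0)\le ke^{-s}\varphi(s).
\]
Also $p_{G_t^*}(x)\ge\omega\varphi(s)$. Restricting the integral in \eqref{eq:DT} to this interval yields
\[
D_t(a_t)\ge\frac{\omega\,\varphi(2)}{e^{-\varepsilon(B-2)/2}+ke^{-(B-2)}}.
\]
Fix $B$ so large that the right-hand side is at least $2$.

In the remaining case, $a_t\in[\beta_t,h+B+1]$ for large $t$. On the compact set
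\[
\{(G,a):G\in\Omega,\ b(G)+\varepsilon\le a\le h+B+1\},
\]
the continuous function $D_G(a)$ exceeds $1$ by Proposition~\ref{prop:shape}(ii). So its minimum exceeds $1$, and \eqref{eq:close} proves the claim.

Since $J_t\subset J_{t+1}$, the claim gives $M_{t+1}\ge(1+c)M_t$ for all large $t$. This contradicts $M_t\le1$. Hence $J_t$ is empty for all large $t$, and the means are bounded above. By reflection, they are bounded below.

\smallskip
\emph{Step 3: weights and gaps cannot collapse.}
The set $\mathcal K\subset\Theta_k$ of limit points of $(\theta(t))$ is now nonempty and compact, and $G_\theta\in\Omega$ for $\theta\in\mathcal K$. For such $\theta$ and $G=G_\theta$, define
\[
U(\theta)=\sum_j\log D_G(\mu_j),\qquad
W(\theta)=\sum_{i<j}\log\int_0^1T_G'\big(\mu_i+s(\mu_j-\mu_i)\big)\,ds.
\]
Both functions are continuous by \eqref{eq:mono} and Lemma~\ref{lem:cont}. By Proposition~\ref{prop:shape}(ii), $U\ge0$.

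If $U(\theta)=0$, then every $\mu_j$, including that of a null component, is an atom of $G$ and is fixed by $T_G$. A pair with $\mu_i\ne\mu_j$ then contributes $0$ to $W$. A pair with $\mu_i=\mu_j$ contributes $\log T_G'(\mu_i)>0$. Such a pair exists, because $G$ has fewer than $n\le k$ atoms. So $U=0$ implies $W>0$.

It follows that $U$ is bounded below by a positive constant on the compact set $\mathcal K\cap\{W\le0\}$. We may therefore choose $A>0$ with $\min_{\mathcal K}(AU+W)>0$. Set
\[
\Phi_t=A\sum_j\log\pi_j(t)+\sum_{i<j}\log|\mu_i(t)-\mu_j(t)|.
\]
Each $\Phi_t$ is finite, and the sequence is bounded above by Step 2. By (a),
\[
\Phi_{t+1}-\Phi_t=A\sum_j\log D_t(\mu_j(t))+\sum_{i<j}\log\frac{T_t(\mu_i(t))-T_t(\mu_j(t))}{\mu_i(t)-\mu_j(t)}+\binom k2\log\lambda_t.
\]
Along any subsequence with $\theta(t)\to\theta\in\mathcal K$, the right-hand side tends to $AU(\theta)+W(\theta)$, by Lemma~\ref{lem:cont}. Hence $\liminf(\Phi_{t+1}-\Phi_t)>0$ and $\Phi_t\to+\infty$, a contradiction.
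\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:span}}]
Translate so that the affine hull is a linear subspace, and let $v$ be orthogonal to it. Let $G=\sum_j\pi_j\delta_{a_j}$ be critical, with distinct atoms. Put $z_j=v\cdot a_j$ and $\bar z(x)=\sum_jw_j(x)z_j$. Then $\partial_vw_j=w_j(z_j-\bar z)$. Criticality and Gaussian integration by parts give
\[
z_j\E[w_j(X)]=\E[w_j(X)\,v\cdot X]=\E[\partial_vw_j(X)]=z_j\E[w_j(X)]-\E[w_j(X)\bar z(X)].
\]
So $\E[w_j(X)\bar z(X)]=0$. Multiplying by $z_j$ and summing, we get $\E[\bar z(X)^2]=0$. Hence $\sum_j\pi_jz_j\varphi(x-a_j)\equiv0$, and linear independence gives $z_j=0$ for all $j$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:sample}}]
We use the uniform law of large numbers \cite{Jennrich}: if $f_\theta(x)$ is continuous in $\theta$ on a compact parameter set and has an integrable envelope, its sample means converge to its expectation uniformly in $\theta$, almost surely.

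Let $L_N(\theta)$ be the sample mean of $\log(p^*/p_\theta)$. Almost surely, $L_N$ and the sample EM map converge to their population versions, locally uniformly on the set of parameters with positive weights. So $L_N(\theta^N(t))\to L(\theta(t))$ for each fixed $t$. Sample EM does not increase $L_N$, and $L(\theta(t))\to0$. With $\theta_N=\theta^N(t_N)$, we obtain
\[
\limsup_NL_N(\theta_N)\le0.
\]

The rest is the usual consistency argument \cite{KW,Pfanzagl}. Let the means range over the one-point compactification of $\R^d$, with $\varphi(x-\infty)=0$. The function
\[
f_\theta=\log\frac{2p^*}{p^*+p_\theta}
\]
is continuous in $\theta$ and bounded in absolute value by $C(1+|x|^2)$. It satisfies $f_\theta\le\frac12\log(p^*/p_\theta)$. By the uniform law, every limit point $\theta$ of $(\theta_N)$ has $\E f_\theta(X)\le0$. Since $(p^*+p_\theta)/2$ has mass at most one, Jensen's inequality forces $p_\theta=p^*$. So $\theta$ has no weight at infinity, and $G_\theta=G^*$.
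\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:trap}}]
The set $\mathcal M$ is relatively open in an affine subspace and consists of critical points. Put $\mathcal E=L-L(G)$, which vanishes on $\mathcal M$. By Lemma~\ref{lem:split}, $Q_\theta\ge0$ for $\theta\in\mathcal M$. Equality holds exactly when $v=0$ and $\bar\alpha=0$, that is, in the directions of $\mathcal M$.

Fix $\theta^\circ\in\mathcal M$, and take gradients within $\Theta_k$. A Taylor expansion about the orthogonal projection of $\theta$ onto $\mathcal M$ gives, near $\theta^\circ$,
\begin{equation}\label{eq:MB}
c\operatorname{dist}(\theta,\mathcal M)^2\le\mathcal E(\theta)\le C\operatorname{dist}(\theta,\mathcal M)^2,\qquad
|\nabla L(\theta)|\ge c\operatorname{dist}(\theta,\mathcal M).
\end{equation}
In particular, $\theta^\circ$ is a local minimizer.

The EM map is continuous and fixes $\theta^\circ$. Choose a small closed ball $\mathcal B$ about $\theta^\circ$ such that, on $\mathcal B$ and on its image, \eqref{eq:MB} holds and the weights are bounded below. Lemma~\ref{lem:EM}(i), \eqref{eq:grad} and \eqref{eq:EM} give, for $\theta\in\mathcal B$,
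\[
\mathcal E(\theta)-\mathcal E(\theta^+)\ge c|\theta^+-\theta|^2,\qquad|\nabla L(\theta)|\le C|\theta^+-\theta|.
\]
With \eqref{eq:MB}, these yield
\[
0\le\mathcal E(\theta^+)\le(1-c)\mathcal E(\theta),\qquad|\theta^+-\theta|\le C\sqrt{\mathcal E(\theta)}.
\]
So the steps taken up to the first exit from $\mathcal B$ have total length at most $C\sqrt{\mathcal E(\theta(0))}$. If $\theta(0)$ is close enough to $\theta^\circ$, the iterates never leave $\mathcal B$. They converge to a point with $\mathcal E=0$, which lies in $\mathcal M$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:example}}]
All constants depend only on $d$.

\smallskip
\emph{Step 1: a nondegenerate minimizer with $d+2$ components.}
Divide the true means into group $0$, consisting of the origin, and the groups $\{Ry_{lm}\}_{m\ne l}$ for $1\le l\le d+1$. Their masses are $\nu_0=1/n$ and $\nu_l=d/n$. Their barycenters are $z_0=0$ and $z_l=Ru_l$. Indeed, the average of $y_{lm}$ over $m$ has inner product $1$ with $u_l$, and equal inner products with the other vertices. The definition of $y_{lm}$ shows that every true mean $y$ in group $j$ satisfies
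\begin{equation}\label{eq:margin}
|y-z_i|^2-|y-z_j|^2\ge R^2\qquad(i\ne j).
\end{equation}

Write $\mu_j=z_j+\xi_j$ for $0\le j\le d+1$, and work on the compact convex set
\[
\mathcal N=\{(\pi,\xi):\pi\in\Delta_{d+2},\ \pi_j\ge\nu_j/2,\ |\xi_j|\le1\}.
\]
For $y$ in group $j$ and $x=y+Z$,
\[
-\log p_\theta(x)=-\log\big(\pi_j\varphi(x-\mu_j)\big)-\log\Big(1+\sum_{i\ne j}e^{g_i}\Big),\qquad
g_i=\log\frac{\pi_i\varphi(x-\mu_i)}{\pi_j\varphi(x-\mu_j)}.
\]
By \eqref{eq:margin}, $g_i\le-R^2/2+CR(1+|Z|)$. The term $\log(1+\sum_{i\ne j}e^{g_i})$ and its first two derivatives in $(\pi,\xi)$ are bounded by
\[
C(R+|Z|)^2\min\big(1,e^{\max_ig_i}\big).
\]
Considering $|Z|\le\sqrt R$ and $|Z|>\sqrt R$ separately, we see that their expectations tend to zero uniformly on $\mathcal N$. Averaging over the true means gives
\[
L(\theta)=\ell_R+\sum_j\nu_j\Big(-\log\pi_j+\frac12|\xi_j|^2\Big)+o(1)\qquad\text{in }C^2(\mathcal N),
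\]
where
\[
\ell_R=\frac{R^2}{2n}\sum_{l\ne m}|y_{lm}-u_l|^2-\E\log\varphi(Z)+\E\log p^*(X).
\]
Since $y_{lm}\ne u_l$ and $p^*(y+Z)\ge\varphi(Z)/n$, we have $\ell_R\ge cR^2-\log n$.

The sum over $j$ is strongly convex on $\mathcal N$, and its minimizer $(\nu,0)$ is in the relative interior. So for large $R$, the loss has a positive definite Hessian on $\mathcal N$ and a unique minimizer $\bar\theta$ there. This minimizer tends to $(\nu,0)$. Its measure $G$ is critical, and $L(G)\ge cR^2$.

By uniqueness, $\bar\theta$ is invariant under the symmetry group of the simplex. Therefore
\[
\mu_0=0,\qquad\mu_l=\rho u_l\ \text{ with }|\rho-R|\le1,\qquad\pi_1=\dots=\pi_{d+1}.
\]
The symmetric matrix $\nabla^2D_G(0)$ commutes with this group, which acts irreducibly on $\R^d$. So it is a multiple of the identity, and it remains to show that its trace is negative. With $X_{lm}=Ry_{lm}+Z$,
\begin{equation}\label{eq:trace}
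n\pi_0\operatorname{tr}\nabla^2D_G(0)=\E\big[w_0(Z)(|Z|^2-d)\big]+\sum_{l\ne m}\E\big[w_0(X_{lm})(|X_{lm}|^2-d)\big].
\end{equation}
Here
\[
w_0(x)=\frac1{1+q\sum_le^{s_l}},\qquad s_l=\rho\,u_l\cdot x,\qquad q=\frac{\pi_1}{\pi_0}e^{-\rho^2/2},
\]
and $\pi_1/\pi_0$ lies between two positive constants.

\smallskip
\emph{Step 2: the central Gaussian gives a negative term.}
By Gaussian integration by parts, the first term of \eqref{eq:trace} equals $\E[Z\cdot\nabla w_0(Z)]$. Since $\sum_ls_l=0$,
\[
x\cdot\nabla w_0(x)=-q\,w_0(x)^2\sum_ls_l(e^{s_l}-1),
\]
and every summand $s_l(e^{s_l}-1)$ is nonnegative.

Consider the unit ball centered at $(\rho/2-1)u_1$. On it $|x|\le\rho/2$, so $w_0\ge c$ and $\varphi\ge ce^{-\rho^2/8}$. Also $s_1\ge\rho^2/2-2\rho\ge2$ there, so
\[
q\,s_1(e^{s_1}-1)\ge qe^{s_1}\ge ce^{-2\rho}.
\]
Keeping only this ball, we obtain
\begin{equation}\label{eq:neg}
\E\big[w_0(Z)(|Z|^2-d)\big]\le-\exp\Big(-\frac{R^2}8-CR\Big).
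\end{equation}

\smallskip
\emph{Step 3: the outer Gaussians give smaller terms.}
Fix $l\ne m$, and put $\gamma=1/2$ and $\eta=1/(2d)$. Since $\gamma+\eta\le1$,
\[
w_0(x)\le\frac1{\max(1,qe^{s_l},qe^{s_m})}\le(qe^{s_l})^{-\gamma}(qe^{s_m})^{-\eta}=q^{-\gamma-\eta}e^{-v\cdot x},
\]
where $v=\rho(\gamma u_l+\eta u_m)$. We have
\[
|v|^2=\frac{\rho^2}4\Big(1-\frac1{d^2}\Big),\qquad v\cdot Ry_{lm}=\rho R\Big(\gamma+\frac\eta2\Big).
\]
For every $y\in\R^d$,
\[
\E\big[e^{-v\cdot(y+Z)}|y+Z|^2\big]=e^{-v\cdot y+|v|^2/2}\big(|y-v|^2+d\big).
\]
Therefore
\begin{align*}
\E\big[w_0(X_{lm})|X_{lm}|^2\big]
&\le\exp\Big(R^2\Big[\frac{\gamma+\eta}2-\gamma-\frac\eta2+\frac18-\frac1{8d^2}\Big]+CR\Big)\\
&=\exp\Big(-\frac{R^2}8-\frac{R^2}{8d^2}+CR\Big).
\end{align*}
For large $R$, the sum of these $d(d+1)$ bounds is smaller than the absolute value of the right-hand side of \eqref{eq:neg}. Hence \eqref{eq:trace} is negative.
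\end{proof}

\end{document}
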